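\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Mt}{M\textsuperscript{3}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Sharp rates of multiplicative updates\\ for non-negative kernel SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic speed of MUNK, the multiplicative algorithm of Potluru et al.\ for support vector machines (SVM) with non-negative kernels. For the decay of non-support vector coefficients we find the best possible bound in terms of margins and norms. It is smaller than the square of the known bound and is attained for every admissible value of the parameters. When the dual solution is unique, we also bound the rate of the whole iterate, support vectors included, from above and below by leave-one-out margins. Finally, we describe the closure of the set of rates that MUNK and the \Mt{} algorithm of Sha et al.\ can have on the same problem. MUNK is never slower, and its distance from rate one is at most four times that of \Mt.
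\end{abstract}

\section{Introduction}

Training a support vector machine (SVM) amounts to minimizing a convex quadratic function of non-negative coefficients. Multiplicative updates do this without a learning rate, by rescaling each coefficient with a positive factor.

Sha, Saul and Lee~\cite{SSL} introduced such an algorithm, \Mt, and bounded the decay of non-support vector coefficients in terms of their margins. Its global convergence is treated in~\cite{SLSL}. Potluru et al.~\cite{MUNK} derived a simpler algorithm for non-negative kernels, MUNK, from non-negative matrix factorization (NMF); see also~\cite{MUSIK}. They improved the decay bound and observed that MUNK runs about twice as fast as \Mt. We know of no later improvement of their bound. It comes from perturbing one vanishing coefficient with all others frozen, so it does not describe the support vectors, which may converge far more slowly.

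Local linear convergence is known for related updates. Han et al.~\cite{Han} prove it for non-negative least squares under strict complementarity and a definite reduced Hessian, and show that convergence can be sublinear without strict complementarity. Badeau et al.~\cite{Badeau} study NMF updates by linearization, and Brand and Chen~\cite{BC} give a linearly convergent update for quadratic programs. Rates for a different SVM solver, cyclic coordinate descent, are obtained in~\cite{GI}.

In this paper we replace the bound of~\cite{MUNK} by the optimal one, valid along every run of the algorithm (Theorem~\ref{th:decay}). We then extend the analysis to all coefficients, with hard or soft margin (Theorem~\ref{th:full}). Lastly we compare the actual rates of MUNK and \Mt, instead of upper bounds on them (Theorem~\ref{th:compare}). This proves the observed factor of two, as a lower bound, in the limit of small margins for kernels bounded away from zero.

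\section{NMF}

We need one fact from the analysis of NMF by Lee and Seung~\cite{LS}. If $M$ is symmetric with non-negative entries and $v$ is a positive vector, then
\begin{equation}\label{eq:LS}
\diag\big((Mv)_i/v_i\big)\succeq M
\end{equation}
in the positive semi-definite order. Indeed, the quadratic form of the difference at $u$ is $\frac12\sum_{ij}M_{ij}v_iv_j(u_i/v_i-u_j/v_j)^2$.

\section{SVM as NMF}

We work in the setting of~\cite{MUNK}. There are $n$ examples with feature vectors $\phi_i\ne0$ and labels $y_i$, equal to $1$ on a class $A$ and to $-1$ on a class $B$. Both classes are non-empty, and the Gram matrix $K$ has entries $k_{ij}=\langle\phi_i,\phi_j\rangle\ge0$. Write $K=P+N$, where $P$ holds the entries within a class and $N$ those between classes. Put $Q=P-N$. The dual objective is
\[
S(\alpha)=\tfrac12\alpha^TQ\alpha-\one^T\alpha=\tfrac12\|w\|^2-\one^T\alpha,
\qquad w=w(\alpha)=\sum_i y_i\alpha_i\phi_i .
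\]
Let $z^+=P\alpha$ and $z^-=N\alpha$. The functional margin of example $i$ is
\[
m_i=y_i\langle\phi_i,w\rangle=z_i^+-z_i^-,
\]
and $\partial S/\partial\alpha_i=m_i-1$. We also set $l_i=\|\phi_i\|$ and $l=\max_i l_i$.

The hard margin problem minimizes $S$ over $\alpha\ge0$. For it we assume that a hyperplane through the origin strictly separates the classes. All minimizers give the same $w^*$ and the same margins $m_i^*$. The distance of $\phi_i$ to the optimal hyperplane is $d_i=m_i^*/\|w^*\|$, and the margin of the classifier is $d=\min_i d_i=1/\|w^*\|$.

\section{Multiplicative algorithm}

One iteration of MUNK applies
\begin{equation}\label{eq:munk}
\alpha_i\leftarrow\alpha_i\,\frac{1+z_i^-}{z_i^+}=\alpha_i\Big(1-\frac{m_i-1}{z_i^+}\Big)
\end{equation}
first to all $i\in A$ and then, with $z^\pm$ recomputed, to all $i\in B$. One iteration of \Mt{} multiplies all $\alpha_i$ at once by the positive root $f_i$ of
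\begin{equation}\label{eq:m3}
z_i^+f_i^2-f_i-z_i^-=0 .
\end{equation}
In both algorithms the factor minus one has the sign of $1-m_i$.

\section{Soft Margin}

The soft margin problem adds the constraints $\alpha_i\le C$ and needs no separability. Both algorithms then replace each updated $\alpha_i$ by $\min\{\alpha_i,C\}$. We regard the hard margin as the case $C=\infty$. A feasible $\alpha$ is optimal exactly when $m_i>1$ implies $\alpha_i=0$ and $m_i<1$ implies $\alpha_i=C$. All minimizers share $w^*$, and hence also the sum $\Sigma=\one^T\alpha^*$. For $C=\infty$ we have $\Sigma=\sum_i\alpha_i^*m_i^*=1/d^2$.

A \emph{start} is a feasible $\alpha^0$ with positive entries, and $\alpha^t$ is the result of $t$ iterations. The following is asserted for MUNK in~\cite{MUNK} and studied for \Mt{} in~\cite{SLSL}. The appendix proves it in the form we need.

\begin{proposition}\label{pr:conv}
For either algorithm and any start, the iterates are bounded, the changes made by successive updates tend to zero, and every limit point minimizes $S$.
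\end{proposition}

\section{Asymptotic convergence}

We begin with an example $i$ that lies beyond the margin, $m_i^*>1$. For the hard margin put $\kappa_i=(d_i-d)d/(l_il)$. The known bounds on the decay factor of $\alpha_i$ are $(1+\kappa_i/2)^{-1}$ for \Mt~\cite{SSL} and $(1+\kappa_i)^{-1}$ for MUNK~\cite{MUNK}. Define
\[
\gamma_i=\limsup_{t\to\infty}\frac{\alpha_i^{t+1}}{\alpha_i^t},
\qquad
\Lambda_i=d\,d_i+\sqrt{(l^2-d^2)(l_i^2-d_i^2)} .
\]
Every hard margin problem has $2dd_i\le\Lambda_i\le l_il$ (Lemma~\ref{le:geo}).

\begin{theorem}\label{th:decay}
Run MUNK from any start, and let $m_i^*>1$.
\begin{enumerate}
\item[(a)] For the hard margin,
\begin{equation}\label{eq:sharp}
\gamma_i\le1-\frac{2d(d_i-d)}{\Lambda_i}\le1-2\kappa_i<(1+\kappa_i)^{-2}.
\end{equation}
\item[(b)] For all numbers $0<d<d_i\le l_i\le l$ with $\Lambda_i\ge2dd_i$, there is a problem with these parameters for which the first inequality in~\eqref{eq:sharp} is an equality from every start.
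\item[(c)] For any $C\le\infty$, each update at which the current margin satisfies $m_i>1$ multiplies $\alpha_i$ by at most $1-2(m_i-1)/(m_i+l_il\,\one^T\alpha)$. Consequently
\[
\gamma_i\le1-\frac{2(m_i^*-1)}{m_i^*+l_il\,\Sigma}.
\]
\end{enumerate}
\end{theorem}

Thus no better bound in terms of $d,d_i,l_i,l$ exists. The proof also shows that \Mt{} has decay factor at most $\sqrt{1-2\kappa_i}<(1+\kappa_i)^{-1}$. So \Mt{} itself meets the bound that~\cite{MUNK} gives for MUNK, and a different argument is needed to compare the two.

We now turn to the whole vector $\alpha^t$, under the following assumption.
\begin{quote}
(H) The minimizer $\alpha^*$ is unique, not all its entries equal $C$, and $m_i^*<1$ whenever $\alpha_i^*=C$.
\end{quote}
For the hard margin, (H) asks only for uniqueness. It holds, for instance, for a Gaussian kernel on distinct points. Let $\rho$ and $\rho_3$ be the values of
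\[
\sup_{\alpha^0}\ \limsup_{t\to\infty}\|\alpha^t-\alpha^*\|^{1/t}
\]
for MUNK and \Mt{} respectively. For the hard margin these rates are attained from almost every start (Lemma~\ref{le:rate}).

In the next two theorems $z^\pm$ are evaluated at $\alpha^*$. Let $Z=\{i:\alpha_i^*=0\}$ and $F=\{i:0<\alpha_i^*<C\}$, and define
\[
\delta_i=\begin{cases}
m_i^*-1,& i\in Z,\\
\alpha_i^*\,\dist\big(\phi_i,\operatorname{span}\{\phi_j:j\in F,\ j\ne i\}\big)^2,& i\in F,
\end{cases}
\qquad \tau_i=\frac{z_i^+}{\delta_i}.
\]
Here $\tau_i=\infty$ if $\delta_i=0$. For $i\in F$, $\delta_i$ is the leave-one-out quantity of Opper and Winther~\cite{OW} and of the span rule of Vapnik and Chapelle~\cite{VC}. If deleting example $i$ leaves the other examples in their categories (zero, free or capped), the retrained classifier gives it the functional margin $1-\delta_i$. In both cases, then, $\delta_i$ measures how far from $1$ the margin of a left-out example lies.

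\begin{theorem}\label{th:full}
Under (H),
\begin{equation}\label{eq:full}
\max_{i\in Z\cup F}\tau_i\ \le\ \frac1{1-\rho}\ \le\ \max\Big\{\max_{i\in Z}\tau_i,\ \sum_{i\in F}\tau_i\Big\}.
\end{equation}
For the hard margin it follows that
\begin{equation}\label{eq:fullgeo}
\frac1{1-\rho}\le\frac1{2d^2}\max\Big\{\max_{i\in Z}\frac{\Lambda_i}{\delta_i},\ \sum_{i\in F}\frac{\Lambda_i}{\delta_i}\Big\}.
\end{equation}
None of these three inequalities can be improved by a constant factor, even on problems where all examples are support vectors.
\end{theorem}

Terms over empty sets are omitted. The terms with $i\in Z$ in~\eqref{eq:fullgeo} are those of Theorem~\ref{th:decay}(a). Support vectors enter through the same expression, but their contributions add up.

\begin{theorem}\label{th:compare}
Assume (H) and let $\theta=\min_{i\in Z\cup F}z_i^-/z_i^+\ge0$. Then
\begin{equation}\label{eq:compare}
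(2\rho_3-1)_+^2\ \le\ \rho\ \le\ 1-(1+\theta)(1-\rho_3).
\end{equation}
The closure of the set of pairs $(\rho_3,\rho)$, over all problems satisfying (H), is exactly
\[
\{(p,q)\in[0,1]^2:\ (2p-1)_+^2\le q\le p\}.
\]
For a hard margin problem satisfying (H), with $\rho_3<1$ and all $k_{ij}\ge k_{\min}>0$,
\begin{equation}\label{eq:twice}
\frac{2}{1+dl/k_{\min}}\le\frac{1-\rho}{1-\rho_3}\le4 .
\end{equation}
\end{theorem}

The inequalities are proved in the appendix. The next section proves the sharpness statements.

\section{Examples}

All problems here have a hard margin and a unique minimizer. Their rates are computed exactly, using the formulas and the matrices $D,E,R$ of the appendix.

\emph{Three points in the plane.} Take parameters as in Theorem~\ref{th:decay}(b), with $i=3$, and put $s=\sqrt{l^2-d^2}$ and $s_3=\sqrt{l_3^2-d_3^2}<s$. Let $\phi_1=(d,s)$ and $\phi_3=(d_3,s_3)$ form class $A$, and let $\phi_2=(-d,s)$ form class $B$. The Gram matrix is non-negative, because $k_{13}=\Lambda_3$ and $k_{12}>k_{23}=\Lambda_3-2dd_3\ge0$. The minimizer is $(1,1,0)/(2d^2)$, with $w^*=(1/d,0)$. Hence $z_3^+=\Lambda_3/(2d^2)$, and~\eqref{eq:munk} gives equality in~\eqref{eq:sharp}. This proves Theorem~\ref{th:decay}(b).

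\emph{A Gaussian kernel.} Take the kernel $e^{-(x-x')^2/2}$ on the line, with $x_1=\epsilon$ and $x_3=2\epsilon$ in $A$ and $x_2=-\epsilon$ in $B$. For small $\epsilon$, we have $\alpha_1^*=\alpha_2^*=1/(1-e^{-2\epsilon^2})=1/(2d^2)$ and $m_3^*=e^{-\epsilon^2/2}(1+e^{-2\epsilon^2})>1$. Then $\gamma_3=1-2e^{\epsilon^2/2}\kappa_3$. So the constant $2$ in $1-2\kappa_i$ is optimal for this kernel too.

\emph{Support vectors only.} For two unit vectors of opposite classes with inner product $k\in[0,1)$, we get $\rho=k^2$ and $\tau_1=\tau_2=1/(1-k^2)$. The lower bound in~\eqref{eq:full} is then an equality.

Next let $\phi_1=(1,2,\epsilon)$ and $\phi_2=(1,2,-\epsilon)$ form $A$, and let $\phi_3=(-1,2,0)$ form $B$. Then $\alpha^*=(\frac14,\frac14,\frac12)$, $d=1$ and $D=\diag(10,10,5)$. Also $\delta_1=\delta_2=16\epsilon^2/(16+5\epsilon^2)$, $\delta_3=8/5$, and every $\Lambda_i$ is $5+O(\epsilon^2)$. The right side of~\eqref{eq:fullgeo} is therefore $5/\epsilon^2+O(1)$. The vector $(1,-1,0)$ is an eigenvector of the Jacobian of MUNK with eigenvalue $1-\epsilon^2/5$, so $1/(1-\rho)\ge5/\epsilon^2$. Both upper bounds of Theorem~\ref{th:full} are thus asymptotically exact.

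\emph{The region of Theorem~\ref{th:compare}.} Let $A$ consist of two unit vectors with inner product $k\in[0,1)$, and $B$ of one vector orthogonal to them. Then $N=0$, the algorithms coincide, and $\rho=\rho_3=2k/(1+k)$. This gives the diagonal $q=p$.

For the lower boundary take $A=\{1,4\}$, $B=\{2,3\}$, $k\in[0,1)$, $c\ge0$ and
\[
k_{11}=k_{22}=1,\quad k_{33}=k_{44}=\epsilon^2,\quad k_{12}=k,\quad k_{13}=k_{24}=c\epsilon^2 .
\]
The remaining entries above the diagonal are zero. For small $\epsilon$ this matrix is positive definite, and the minimizer is
\[
\alpha_1^*=\alpha_2^*=\frac{1+c}{1-k-c^2\epsilon^2},\qquad \alpha_3^*=\alpha_4^*=\epsilon^{-2}+c\alpha_1^* .
\]
Since $P$ is diagonal, $D=P$ and $R=0$. By~\eqref{eq:H}, $\rho$ is the square of the largest eigenvalue of $D^{-1/2}ND^{-1/2}$. As $\epsilon\to0$, the entries of this matrix tend to zero, except for those at $(1,2)$ and $(2,1)$, which equal $k$. The ratio $E_{ii}/D_{ii}=2-1/z_i^+$ tends to $2-(1-k)/(1+c)$ for $i=1,2$ and to $1$ for $i=3,4$. Hence
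\[
\rho\to k^2,\qquad \rho_3\to1-\frac{1-k}{2-(1-k)/(1+c)} .
\]
Taking $k=0$ gives the points $(c/(1+2c),0)$. Letting $c\to\infty$ gives the points $((1+k)/2,k^2)$. These are dense in the curve $q=(2p-1)_+^2$.

Finally, place two problems in orthogonal subspaces. The iterations decouple, so each rate is the larger of the two component rates. Combining problems near $(p,(2p-1)_+^2)$ and near $(q,q)$ gives a problem near $(p,q)$, for any point of the region.

\section{Conclusions}

We have found the exact worst case for the decay of a non-support vector coefficient under hard margin MUNK. Under (H), the numbers $\tau_i$ determine $1/(1-\rho)$ up to a factor of at most $\max\{1,|F|\}$, and Theorem~\ref{th:compare} gives the full range of possible gains over \Mt. The rates are asymptotic, and we do not bound the length of the initial transient. Theorems~\ref{th:full} and~\ref{th:compare} also leave open the case of several minimizers, where the two algorithms may have different limits.

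\begin{thebibliography}{99}
\bibitem{SSL} F. Sha, L. K. Saul and D. D. Lee, ``Multiplicative updates for nonnegative quadratic programming in support vector machines,'' in \emph{NIPS 15}, 2002.
\bibitem{SLSL} F. Sha, Y. Lin, L. K. Saul and D. D. Lee, ``Multiplicative updates for nonnegative quadratic programming,'' \emph{Neural Computation} 19, 2004--2031, 2007.
\bibitem{MUNK} V. K. Potluru, S. M. Plis, M. M{\o}rup, V. D. Calhoun and T. Lane, ``Multiplicative updates for non-negative kernel SVM,'' arXiv:0902.4228, 2009.
\bibitem{MUSIK} V. K. Potluru, S. M. Plis, M. M{\o}rup, V. D. Calhoun and T. Lane, ``Efficient multiplicative updates for support vector machines,'' in \emph{SIAM Int. Conf. on Data Mining}, 2009.
\bibitem{Han} J. Han, L. Han, M. Neumann and U. Prasad, ``On the rate of convergence of the image space reconstruction algorithm,'' \emph{Operators and Matrices} 3, 41--58, 2009.
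\bibitem{Badeau} R. Badeau, N. Bertin and E. Vincent, ``Stability analysis of multiplicative update algorithms and application to nonnegative matrix factorization,'' \emph{IEEE Trans. Neural Networks} 21, 2010.
\bibitem{BC} M. Brand and D. Chen, ``Parallel quadratic programming for image processing,'' in \emph{IEEE ICIP}, 2011.
\bibitem{GI} E. Gladin and E. Ibodova, ``Boundary geometry and global rates of cyclic coordinate descent for SVM duals,'' arXiv:2609.39240, 2026.
\bibitem{LS} D. D. Lee and H. S. Seung, ``Algorithms for non-negative matrix factorization,'' in \emph{NIPS 13}, 556--562, 2001.
\bibitem{OW} M. Opper and O. Winther, ``Gaussian processes and SVM: mean field and leave-one-out,'' in \emph{Advances in Large Margin Classifiers}, MIT Press, 2000.
\bibitem{VC} V. Vapnik and O. Chapelle, ``Bounds on error expectation for support vector machines,'' \emph{Neural Computation} 12, 2000.
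\bibitem{Young} D. Young, ``Iterative methods for solving partial difference equations of elliptic type,'' \emph{Trans. Amer. Math. Soc.} 76, 1954.
\bibitem{Koenigs} G. Koenigs, ``Recherches sur les int\'egrales de certaines \'equations fonctionnelles,'' \emph{Ann. Sci. \'Ecole Norm. Sup.} (3) 1, 1884.
\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{pr:conv}}

We use the auxiliary functions of~\cite{LS,SSL}. The MUNK update of one class, cutoff included, minimizes
\[
S(\alpha)+\sum_i\Big[(m_i-1)(x_i-\alpha_i)+\frac{z_i^+}{2\alpha_i}(x_i-\alpha_i)^2\Big]
\]
over feasible $x$ that agree with $\alpha$ on the other class. The \Mt{} update minimizes
\[
\sum_i\Big[\frac{z_i^+x_i^2}{2\alpha_i}-\alpha_iz_i^-\log\frac{x_i}{\alpha_i}-x_i\Big]-\tfrac12\alpha^TN\alpha
\]
over feasible $x>0$. Both functions equal $S$ at $x=\alpha$. Both dominate $S$ on their domains, by~\eqref{eq:LS} and the inequality $u\ge1+\log u$. They are separable, with second derivatives at least $z_i^+/\alpha_i\ge k_{ii}$. Each update therefore lowers $S$ by at least $\frac12\min_ik_{ii}$ times its squared length.

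The feasible sublevel sets of $S$ are compact. This is clear for $C<\infty$. For $C=\infty$, choose $w_0$ with all $y_i\langle\phi_i,w_0\rangle\ge1$. Then $\one^T\alpha\le\|w(\alpha)\|\,\|w_0\|$, so $S$ grows quadratically in $\one^T\alpha$. Hence the iterates are bounded and the steps tend to zero.

Let $\bar\alpha$ be a limit point. If $0<\bar\alpha_i<C$, then $z_i^+(\bar\alpha)>0$ and the $i$th factor is continuous at $\bar\alpha$. As the steps vanish, this factor equals $1$, that is, $m_i(\bar\alpha)=1$. So $\bar\alpha$ minimizes $S$ on the affine set obtained by freezing its coordinates equal to $0$ or $C$. There are finitely many such sets, and on each of them all minimizers have the same $w$, by strict convexity of $\|w\|^2$. The bounded sequence $w(\alpha^t)$ thus has finitely many limit points and vanishing increments, so it converges. Let $\bar m_i$ be the limiting margins.

If $\bar m_i<1$, then $\alpha_i^t$ is eventually non-decreasing. So $\bar\alpha_i>0$, which forces $\bar\alpha_i=C$. If $\bar m_i>1$, then $\alpha_i^t$ is eventually strictly decreasing. So $\bar\alpha_i<C$, which forces $\bar\alpha_i=0$. These are the optimality conditions.\qed

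\subsection*{Proof of Theorem~\ref{th:decay}}

The gain over~\cite{MUNK} comes from the fact that the contributions of the two classes to $w^*$ cancel in all directions orthogonal to $w^*$.

\begin{lemma}\label{le:geo}
At any hard margin minimizer, and for every $i$, we have $2dd_i\le\Lambda_i\le l_il$ and $z_i^+\le\Lambda_i/(2d^2)$.
\end{lemma}

\begin{proof}
The bound $\Lambda_i\le l_il$ is the Cauchy--Schwarz inequality in the plane. For the rest we may assume $i\in A$. Write $\phi_j=y_jd_j\hat w+\psi_j$, where $\hat w=d\,w^*$ is a unit vector and $\psi_j\perp\hat w$. Then $\|\psi_j\|\le s:=\sqrt{l^2-d^2}$ for all $j$, and $\|\psi_i\|=s_i:=\sqrt{l_i^2-d_i^2}$. Put $h=ss_i-dd_i=\Lambda_i-2dd_i$. Any $j\in B$ gives $0\le k_{ij}\le-d_id_j+s_is\le h$, so $h\ge0$.

Let $a$ and $b$ be the sums of $\alpha_j^*$ over $A$ and over $B$, so that $a+b=1/d^2$. Since $w^*$ is parallel to $\hat w$,
\[
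v:=\sum_{j\in A}\alpha_j^*\psi_j=\sum_{j\in B}\alpha_j^*\psi_j,
\qquad\text{so}\qquad \|v\|\le s\min\{a,b\}.
\]
Therefore
\[
z_i^-=\langle\psi_i,v\rangle-d_i\sum_{j\in B}\alpha_j^*d_j
\le ss_i\min\{a,b\}-dd_i\,b\le h\min\{a,b\}\le\frac h{2d^2}.
\]
Adding $m_i^*=d_i/d$ gives the bound on $z_i^+$.
\end{proof}

For (a), choose a subsequence along which $\alpha_i^{t+1}/\alpha_i^t\to\gamma_i$ and $\alpha^t$ converges. By Proposition~\ref{pr:conv} the limit is a minimizer, and the points reached after updating $A$ have the same limit. At this minimizer $z_i^+\ge m_i^*>1$, so~\eqref{eq:munk} gives $\gamma_i=1-(m_i^*-1)/z_i^+$. Now apply Lemma~\ref{le:geo} with $m_i^*-1=(d_i-d)/d$. The last inequality in~\eqref{eq:sharp} follows from $(1-2\kappa)(1+\kappa)^2=1-3\kappa^2-2\kappa^3$.

For \Mt{} we have $f_i<1$ at any minimizer, so $f_i^2=(f_i+z_i^-)/z_i^+\le(1+z_i^-)/z_i^+\le1-2\kappa_i$. The same subsequence argument gives the remark after the theorem.

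Part (b) is the first example. For (c), note that at every feasible point
\[
2z_i^+=m_i+\sum_jk_{ij}\alpha_j\le m_i+l_il\,\one^T\alpha .
\]
Insert this in~\eqref{eq:munk}, and pass to the limit by Proposition~\ref{pr:conv}.\qed

\subsection*{Linearization}

Assume (H) from now on. All trajectories converge to $\alpha^*$, by Proposition~\ref{pr:conv}. Every $z_i^+$ is positive at $\alpha^*$, since either $\alpha_i^*>0$ or $z_i^+\ge m_i^*\ge1$. Near $\alpha^*$ the cutoff is inactive on $Z\cup F$, and the other coordinates are sent to the constant $C$. So the updates are analytic near $\alpha^*$.

In the Jacobian of an update at $\alpha^*$, each row $i\notin F$ is a multiple of the $i$th coordinate vector. The Jacobian of a full iteration is therefore block triangular. Its eigenvalues are $0$ for each capped coordinate, the update factors at $\alpha^*$ for $i\in Z$, and the eigenvalues of the $F\times F$ block. The factors for $i\in Z$ lie in $(0,1]$. For MUNK they are $\gamma_i=1-1/\tau_i$, and for \Mt{} they are $f_i$.

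Below, all matrices are restricted to $F\times F$, and we ignore this block if $F$ is empty. We have $Q\succ0$, because moving $\alpha^*$ slightly along a null vector of $Q$ would give another minimizer. Put
\[
D=\diag(z_i^+/\alpha_i^*),\qquad E=\diag\big((z_i^++z_i^-)/\alpha_i^*\big),\qquad R=D-P .
\]
By~\eqref{eq:LS}, $R\succeq0$ and $E\succeq K$; capped coordinates only increase $D$ and $E$. Conjugation by $Y=\diag(y_i)$ fixes $D,E,R$, sends $N$ to $-N$, and sends $K$ to $Q$. In particular $E\succeq Q$.

For \Mt, differentiate~\eqref{eq:m3} at $f_i=1$ and use $2z_i^+-1=z_i^++z_i^-$. The block is $I-E^{-1}Q$. Its eigenvalues lie in $[0,1)$, and the largest is $1-\mu_3$, where $\mu_3=\lambda_{\min}(E^{-1}Q)$.

For MUNK the block is the map $G:v\mapsto v'$ given by
\[
D_Av_A'=R_Av_A+N_{AB}v_B,\qquad D_Bv_B'=R_Bv_B+N_{BA}v_A' .
\]
Let $\rho_F$ be its spectral radius, and put $\mu=\lambda_{\min}(D^{-1}Q)>0$ and $\beta=1-\mu$. Since $D-Q=R+N$, conjugation by $Y$ shows that
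\begin{equation}\label{eq:beta}
\beta=\max_{u^TDu=1}u^T(R+N)u=\max_{u^TDu=1}\big(u^TRu+|u^TNu|\big)\in[0,1).
\end{equation}

\begin{lemma}\label{le:spec}
The eigenvalues of $G$ are real and non-negative, and $\beta^2\le\rho_F\le\beta$. Moreover,
\[
\max_{i\in F}\tau_i\le\frac1{1-\rho_F}\le\sum_{i\in F}\tau_i .
\]
\end{lemma}

\begin{proof}
We use the substitution from Young's theory of consistently ordered matrices~\cite{Young}, here with the additional term $R$. For complex $\sigma\ne0$, write $v=(u_A,\sigma u_B)$. Then $Gv=\sigma^2v$ is equivalent to
\begin{equation}\label{eq:H}
H(\sigma)u=0,\qquad H(\sigma)=\sigma^2D-\sigma N-R .
\end{equation}
Normalize a solution by $u^*Du=1$, and put $\nu=u^*Nu\in\mathbb R$ and $r=u^*Ru\ge0$. Then $\sigma^2=\nu\sigma+r$, a quadratic equation with non-negative discriminant. So $\sigma$ is real, and the eigenvalue $\sigma^2$ is positive. We may take $\sigma>0$ and $u$ real. By~\eqref{eq:beta}, $\sigma^2\le\max\{1,\sigma\}\beta$. Since $\beta<1$, this forces $\sigma<1$ and $\sigma^2\le\beta$. Thus $\rho_F\le\beta$.

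The symmetric matrix $H(\sigma)$ is nonsingular for $\sigma>\sqrt{\rho_F}$, and $H(1)=Q\succ0$. By continuity,
\begin{equation}\label{eq:pos}
H(\sigma)\succ0\quad\text{for }\sqrt{\rho_F}<\sigma\le1 .
\end{equation}
A vector $u$ attaining the first maximum in~\eqref{eq:beta} has $u^TH(\beta)u=-(1-\beta)u^TRu\le0$. Hence $\beta\le\sqrt{\rho_F}$.

The matrix $Q$ is the Gram matrix of the vectors $y_j\phi_j$, $j\in F$. So $1/(Q^{-1})_{ii}$ is the squared distance in the definition of $\delta_i$, and $\tau_i=D_{ii}(Q^{-1})_{ii}$. It follows that
\[
\frac1{1-\rho_F}\le\frac1\mu=\lambda_{\max}(D^{1/2}Q^{-1}D^{1/2})\le\sum_{i\in F}\tau_i .
\]

For the remaining bound, take $\sigma$ as in~\eqref{eq:pos} and test $H(\sigma)$ on $(u_A,u_B/\sigma)$, for any real $u$. Since $R_B/\sigma^2\succeq R_B$,
\begin{align*}
0&\le u_A^T(\sigma^2D_A-R_A)u_A-2u_A^TN_{AB}u_B+u_B^T(D_B-R_B/\sigma^2)u_B\\
&\le u^TQu-(1-\sigma^2)\,u_A^TD_Au_A .
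\end{align*}
The same holds with the classes exchanged. So $u^TQu\ge(1-\sigma^2)D_{ii}u_i^2$ for each $i\in F$. Taking for $u$ the $i$th column of $Q^{-1}$ gives $(1-\sigma^2)\tau_i\le1$. Now let $\sigma\downarrow\sqrt{\rho_F}$.
\end{proof}

The point $\alpha^*$ may lie on the boundary of the feasible set, so we check that the spectral radius is realized by actual starts.

\begin{lemma}\label{le:rate}
For either algorithm, the rate ($\rho$ or $\rho_3$) equals the spectral radius $\varrho$ of the Jacobian $J$ of one iteration at $\alpha^*$. If $C=\infty$, then $\|\alpha^t-\alpha^*\|^{1/t}\to\varrho$ for almost every start.
\end{lemma}

\begin{proof}
We have shown that the eigenvalues of $J$ lie in $[0,1]$. If $\varrho=1$, then some $i\in Z$ has factor $1$ at $\alpha^*$. In that case $(\alpha_i^t)^{1/t}\to1$ from every start, and the claim follows.

Suppose $\varrho<1$, and let $T$ be the iteration map. For any $\eta\in(\varrho,1)$ there is a norm with $\|J\|<\eta$. In this norm,
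\[
\|T^t\alpha-\alpha^*\|\le\eta^t\|\alpha-\alpha^*\|
\]
on a small complex ball around $\alpha^*$. Every trajectory enters the ball, so the rate is at most $\varrho$. This settles $\varrho=0$.

For $\varrho>0$ we follow the construction of Koenigs~\cite{Koenigs}. Choose $\eta$ with $\eta^2<\varrho$ and a real left eigenvector $\xi$ of $J$ for $\varrho$. Set $\chi_t(\alpha)=\varrho^{-t}\xi^T(T^t\alpha-\alpha^*)$. Taylor's formula gives
\[
\chi_{t+1}(\alpha)-\chi_t(\alpha)=O\big((\eta^2/\varrho)^t\|\alpha-\alpha^*\|^2\big)
\]
uniformly on the ball. So $\chi_t$ converges to an analytic function $\chi$, whose gradient at $\alpha^*$ is $\xi\ne0$. The starts in the ball contain a non-empty open subset of $\mathbb R^n$, so $\chi\ne0$ at some of them. From any start with $\chi\ne0$ we have $\|\alpha^t-\alpha^*\|^{1/t}\to\varrho$.

If $C=\infty$, then $T$ is analytic on the open positive orthant. The identity $\chi=\varrho^{-t}\chi\circ T^t$ extends $\chi=\lim_t\chi_t$ analytically to this connected set. Its zero set there has measure zero.
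\end{proof}

\subsection*{Proof of Theorem~\ref{th:full}}

By Lemma~\ref{le:rate}, $\rho=\max\{\rho_F,\max_{i\in Z}\gamma_i\}$. Since $1/(1-\gamma_i)=\tau_i$ on $Z$, Lemma~\ref{le:spec} gives~\eqref{eq:full}. Lemma~\ref{le:geo} then gives~\eqref{eq:fullgeo}. Sharpness was shown in the examples.\qed

\subsection*{Proof of Theorem~\ref{th:compare}}

On $F$ we have $\theta z_i^+\le z_i^-<z_i^+$. Hence $(1+\theta)D\preceq E\preceq2D$, and so
\[
(1+\theta)\mu_3\le\mu\le2\mu_3 .
\]
For $i\in Z$, equations~\eqref{eq:munk} and~\eqref{eq:m3} give
\[
(1-\gamma_i)z_i^+=m_i^*-1=(1-f_i)\big(z_i^++z_i^-/f_i\big).
\]
Since $f_i\le1$, we have $z_i^-\le z_i^-/f_i=z_i^+f_i-1<z_i^+$. Therefore
\[
(1+\theta)(1-f_i)\le1-\gamma_i\le2(1-f_i).
\]

Put $\rho_0=\max\{\beta,\max_{i\in Z}\gamma_i\}\ge0$. By Lemma~\ref{le:rate}, $\rho_3=\max\{1-\mu_3,\max_{i\in Z}f_i\}$. The inequalities above yield
\[
(1+\theta)(1-\rho_3)\le1-\rho_0\le2(1-\rho_3).
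\]
Lemma~\ref{le:spec} gives $\rho_0^2\le\rho\le\rho_0$, and~\eqref{eq:compare} follows. So all pairs $(\rho_3,\rho)$ lie in the stated region, and the examples show that they are dense in it.

The upper bound in~\eqref{eq:twice} follows from $1-(2p-1)_+^2\le4(1-p)$ on $[0,1]$. For the lower bound, note that $z_i^++z_i^-\ge k_{\min}\Sigma=k_{\min}/d^2$ and $m_i^*\le l/d$. Thus, for every $i$,
\[
1+\frac{z_i^-}{z_i^+}=\frac{2}{1+m_i^*/(z_i^++z_i^-)}\ge\frac2{1+dl/k_{\min}} .
\]
This bounds $1+\theta$ from below, and~\eqref{eq:compare} completes the proof.\qed

\end{document}
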